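# On the limits of the Gaussian theory for the population criteria in the monotone single index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the index of a monotone single index model is constrained to a set which misses its true value. For Gaussian covariates, Balabdaoui, Durot and Fragneau showed that the population least-squares criterion is minimized at the admissible index nearest to the true one, whatever the bounded ridge function, and that maximum likelihood has the same target. We study how far these results extend. Among covariate distributions that have finite variance and charge no hyperplane, the ranking of indices is free of the ridge function if and only if the distribution is elliptically symmetric. Under positivity and tail conditions met by all log-concave densities, elliptical symmetry is also necessary and sufficient for least squares to share its minimizers with the Bernoulli or the Poisson likelihood. Finally, for log-concave covariates and ridge functions with values in $[0,1]$, the error of the nearest index is at most the square root of the optimal error, up to a logarithmic factor. An example in dimension three shows that no rule which ignores the ridge function can improve on the square root.

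**AMS subject classification:** 62G08, 62H05

**Key words and phrases:** Elliptical symmetry; Isotonic regression; Log-concavity; Misspecification; Single index model

## 1 Introduction

In the monotone single index model, a response $Y$ and a covariate vector $X\in\mathbb R^d$, $d\ge2$, are related through
$$\mathbb E(Y|X)=\Psi_0(\alpha_0^TX),\tag{1}$$
where $\alpha_0$ is a unit vector and $\Psi_0$ belongs to the set $\mathcal M$ of nondecreasing functions. The model can be fitted by least squares without any tuning parameter, see Balabdaoui et al. (2019). One often restricts the index to a closed subset $\mathcal S$ of the sphere, such as a set of sparse vectors, which need not contain $\alpha_0$. The natural target is then a minimizer over $\mathcal S$ of
$$\widehat{\mathbb M}(\alpha)=\inf_{\Psi\in\mathcal M}\mathbb E\big[(\Psi_0(\alpha_0^TX)-\Psi(\alpha^TX))^2\big].\tag{2}$$
For maximum likelihood in an exponential family with canonical link $\ell$ and cumulant function $B$, the corresponding criterion is
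$$\widehat{\mathbb N}(\alpha)=\inf_{\Psi}\mathbb E\big[B\circ\ell(\Psi(\alpha^TX))-\Psi_0(\alpha_0^TX)\,\ell(\Psi(\alpha^TX))\big].\tag{3}$$

These criteria were studied by Balabdaoui et al. (2021). For Gaussian $X$, their Theorem 2.6 shows that $\widehat{\mathbb M}(\alpha)$ depends only on the distance from $\alpha$ to $\alpha_0$ in the covariance norm, and is minimized at a point of $\mathcal S$ nearest to $\alpha_0$. Their Theorem A.3 states that both criteria have the same minimizers. Thus the best index can be described without reference to the ridge function or to the criterion.

The extension to elliptically symmetric covariates is easy. One could hope for more, with the covariance norm replaced by a notion of proximity adapted to the distribution of $X$. Our main result rules this out. For every non-elliptical $X$ that has finite variance and charges no hyperplane, there are a true index and two candidates whose order is strictly reversed by a change of ridge function. Under conditions on the density, we obtain a similar reversal between (2) and (3). We then measure the cost of ignoring the ridge function when $X$ is log-concave: in the worst case for $d\geq3$, an optimal error $\mu$ becomes $\sqrt\mu$, up to a logarithm.

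Elliptical symmetry has long been associated with link-free estimation of $\alpha_0$, through the linearity of conditional means (Li and Duan, 1989). That linearity characterizes elliptical distributions (Nimmo-Smith, 1979; Eaton, 1986), and other characterizations have been derived from it, see e.g. Alcorta (2026). Our hypothesis is of a different kind. It is purely ordinal and involves linear forms only through their ranks, so it gives no direct access to conditional means. It is also known that misspecified predictors may be ranked differently by different losses (Patton, 2020), and that for calibrated predictors agreement of all Bregman losses amounts to a convex ordering (Krüger and Ziegel, 2021). To our knowledge, the covariate distributions for which (2) and (3) always agree had not been identified. Square-root bounds also occur in agnostic learning of Lipschitz single index models (Gollakota et al., 2023), but these are guarantees for algorithms that use the responses.

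The results are stated in Section 2. Section 3 gives the example behind the lower bound, and Section 4 discusses what remains open. Proofs are in Section 5, except for the comparison with maximum likelihood, which is treated in Appendix A.

## 2 Main results

### 2.1 Dependence on the ridge function

We make the following assumption throughout.

**(A1)** $\mathbb E|X|^2<\infty$, and $X$ gives probability zero to every hyperplane.

The covariance matrix $\Sigma$ of $X$ is then invertible. We let $\mathbb S^{d-1}$ be the unit sphere for the norm $\|\alpha\|=(\alpha^T\Sigma\alpha)^{1/2}$. The vector $X$ is *elliptically symmetric* if the distribution of $\Sigma^{-1/2}(X-\mathbb EX)$ is invariant under orthogonal maps.

True ridge functions are always nondecreasing and bounded. Given $\alpha_0$ and two of them, $\Psi_1$ and $\Psi_2$, we write $\widehat{\mathbb M}_i$ for (2) with $\Psi_0=\Psi_i$. A *reversal* is a choice of $\alpha_0,\alpha,\beta,\Psi_1,\Psi_2$ such that
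$$\widehat{\mathbb M}_1(\alpha)<\widehat{\mathbb M}_1(\beta)\quad\text{and}\quad\widehat{\mathbb M}_2(\alpha)>\widehat{\mathbb M}_2(\beta).\tag{4}$$

**Theorem 2.1.** *Under (A1), the following are equivalent.*

1. *$X$ is elliptically symmetric.*
2. *For all $(\alpha_0,\Psi_0)$, we have $\widehat{\mathbb M}(\alpha)=\widehat{\mathbb M}(\beta)$ whenever $\|\alpha-\alpha_0\|=\|\beta-\alpha_0\|$.*
3. *For all $(\alpha_0,\Psi_0)$ and all nonempty closed $\mathcal S\subset\mathbb S^{d-1}$, some point of $\mathcal S$ nearest to $\alpha_0$ minimizes $\widehat{\mathbb M}$ over $\mathcal S$.*
4. *There is no reversal.*

*Moreover, if $X$ has a density and is not elliptically symmetric, then there are reversals with $\|\alpha-\alpha_0\|$ and $\|\beta-\alpha_0\|$ arbitrarily small.*

The main implication is that 4 implies 1. Taking $\mathcal S=\{\alpha,\beta\}$ in (4), we see that outside the elliptical class, no function of $\alpha_0$, $\mathcal S$ and the distribution of $X$ always returns a minimizer.

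### 2.2 Dependence on the criterion

Let $J$ be the open interval of means of the exponential family. We assume that $\ell$ is infinitely differentiable on $J$, with $\ell'>0$ and $B'=\ell^{-1}$. When dealing with (3), both $\Psi_0$ and $\Psi$ are nondecreasing with values in compact subsets of $J$. We need a stronger assumption on $X$.

**(A2)** $X$ has a convex support and a density which is bounded away from zero on compact subsets of the interior of the support, and bounded above by a multiple of $(1+|x|)^{-d-4}$.

All log-concave densities and all finite mixtures of nondegenerate Gaussian densities satisfy (A2).

**Theorem 2.2.**

1. *If $X$ satisfies (A1) and is elliptically symmetric, then for all $(\alpha_0,\Psi_0)$, the criteria $\widehat{\mathbb M}$ and $\widehat{\mathbb N}$ have the same minimizers over every $\mathcal S\subset\mathbb S^{d-1}$.*
2. *If $X$ satisfies (A2) and is not elliptically symmetric, and $\ell$ is not a polynomial, then there exist $\alpha_0,\Psi_0,\alpha,\beta$ such that*
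$$\widehat{\mathbb M}(\alpha)<\widehat{\mathbb M}(\beta)\quad\text{and}\quad\widehat{\mathbb N}(\alpha)>\widehat{\mathbb N}(\beta).$$

The second claim applies to each of the Bernoulli, Poisson and Gamma families separately. Some condition on $\ell$ is needed, since the two criteria are equivalent when $\ell$ is affine.

### 2.3 Log-concave covariates

Although the nearest index is in general not optimal, its error can be bounded in terms of the optimal one.

**Theorem 2.3.** *Assume that $X$ has a log-concave density and that $\Psi_0$ takes values in $[0,1]$. Let $\alpha,\beta\in\mathbb S^{d-1}$ satisfy $\|\alpha-\alpha_0\|\le\|\beta-\alpha_0\|$, and put $\mu=\widehat{\mathbb M}(\beta)$. Then, for all $R\ge1$,*
$$\widehat{\mathbb M}(\alpha)\le CR\sqrt\mu+\sup_{\|w\|=1}\mathbb P\big(|w^T(X-\mathbb EX)|>R\big),\tag{5}$$
*where $C$ is an absolute constant. In particular, $\widehat{\mathbb M}(\alpha)\le C'\sqrt\mu\,\log(e/\mu)$ for an absolute constant $C'$.*

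The constants do not depend on $d$. If $X$ is bounded, the last term in (5) vanishes for large $R$, and the bound is of order $\sqrt\mu$.

## 3 An example

We now show that the square root cannot be avoided, by the nearest index or by any other choice that ignores the ridge function. Let $X$ be uniformly distributed on the tetrahedron
$$\{(t,y,z)\in\mathbb R^3:\ |y|\le1+t,\ |z|\le1-t\}.$$
For $\delta\in(0,1/2]$, let $\alpha_0,\alpha,\beta\in\mathbb S^2$ be positive multiples of $(1,0,0)$, $(1,\delta,0)$ and $(1,0,\delta)$ respectively, and let
$$\Psi_1(t)=\min\{(1+t)_+/\delta,\,1\},\qquad\Psi_2(t)=1-\Psi_1(-t).$$

**Theorem 3.1.** *In this example, $\|\alpha-\alpha_0\|=\|\beta-\alpha_0\|$, and*
$$\widehat{\mathbb M}_1(\alpha)=\widehat{\mathbb M}_2(\beta)\le6\delta^4,\qquad\widehat{\mathbb M}_1(\beta)=\widehat{\mathbb M}_2(\alpha)\ge\delta^2/200.$$

Thus, whichever point of $\mathcal S=\{\alpha,\beta\}$ is selected, for one of the two ridge functions its error is at least $\sqrt\mu/500$. Here $\mu=\min_{\mathcal S}\widehat{\mathbb M}$ tends to zero with $\delta$. Since $X$ is bounded and does not depend on $\delta$, this matches (5) up to a constant.

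The two ridge functions vary only near two opposite edges of the tetrahedron, which are orthogonal. Tilting the index along the relevant edge mixes up the values of the regression function, whereas tilting it across that edge has almost no effect.

## 4 Discussion

Theorem 2.6 of Balabdaoui et al. (2021) contains one more claim: $\widehat{\mathbb M}$ is constant on the half-sphere $\{\alpha:\alpha^T\Sigma\alpha_0\le0\}$. Its scope is easier to settle. Suppose that it holds for all $(\alpha_0,\Psi_0)$, and let $\alpha^T\Sigma\alpha_0=0$. The best monotone fit is constant in the direction $-\alpha_0$, hence also in both directions $\pm\alpha$. It follows that $\Psi_0(\alpha_0^TX)$ is uncorrelated with every indicator $1\{\alpha^TX>t\}$. Uncorrelated linear forms are therefore independent, and $X$ is Gaussian by the Kac–Bernstein theorem. In particular, the extension to uniform distributions on rectangles, suggested there by simulations at one value of $\alpha_0$, cannot hold for all $\alpha_0$.

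Some questions remain. We do not know whether a non-elliptical distribution with infinite variance can be free of reversals. We have not shown that (A2) can be replaced by (A1) in Theorem 2.2, nor treated polynomial $\ell$ of degree at least two. Finally, Theorem 3.1 shows that the exponent in Theorem 2.3 is optimal for $d\ge3$, by appending independent uniform coordinates. It does not show that the logarithm is needed.

## 5 Proof of the main results

### 5.1 Preliminaries

All statements are invariant under invertible affine maps, so except in Section 5.4 we assume that $\mathbb EX=0$ and $\Sigma=I_d$. Let $F_\alpha$ be the distribution function of $\alpha^TX$. Then $U_\alpha=F_\alpha(\alpha^TX)$ is uniform on $(0,1)$, and $U_{-\alpha}=1-U_\alpha$.

Let $K_\alpha$ be the closed convex cone of square integrable nondecreasing functions of $\alpha^TX$, or equivalently of $U_\alpha$. We denote by $\Pi_\alpha$ the projection onto $K_\alpha$ for the $L_2$-norm $\|\cdot\|_2$, and by $\operatorname{dist}$ the corresponding distance. Let $\mathcal G$ be the set of nondecreasing functions from $(0,1)$ to $[-1,1]$, which is compact in $L_2(0,1)$.

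For bounded $f\in K_{\alpha_0}$, put
$$m_\alpha(f)=\mathbb Ef_+-\max_H\mathbb E[f1_H]=\min_H\mathbb E\big[|f|1_{H\triangle\{f>0\}}\big],\tag{6}$$
where $H$ ranges over the events $\{U_\alpha>v\}$, $v\in[0,1]$. Up to null sets, these are the half-spaces $\{\alpha^TX>t\}$, $t\in[-\infty,\infty]$.

The first claim below is a standard fact on isotonic regression and mixtures of elementary losses, see Ehm et al. (2016) and Jordan et al. (2022). The second is a version of Theorem 2.5 in Balabdaoui et al. (2021) that holds level by level.

**Lemma 5.1.** *Let $f=\Psi_0(\alpha_0^TX)$ be bounded and $g=\Pi_\alpha f$.*

1. *We have $\mathbb E[f|g]=g$. The event $\{g>s\}$ is optimal for $m_\alpha(f-s)$, and*
$$m_\alpha(f-s)=\mathbb E(f-s)_+-\mathbb E(g-s)_+,\qquad\widehat{\mathbb M}(\alpha)=\|f-g\|_2^2=2\int m_\alpha(f-s)\,ds.\tag{7}$$
2. *$m_\alpha(f)$ is nondecreasing as $\alpha$ moves from $\alpha_0$ to $-\alpha_0$ along a half circle. At $\alpha=-\alpha_0$, $g$ is constant.*
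3. *$\operatorname{dist}(\psi(U_{\alpha_0}),K_\alpha)$ is jointly continuous in $\alpha_0$, $\alpha$ and $\psi\in\mathcal G$.*

*Proof.* For every 1-Lipschitz function $\chi$ we have $g\pm\chi(g)\in K_\alpha$, so $\mathbb E[(f-g)\chi(g)]=0$. Hence $\mathbb E[f|g]=g$. Since $\mathbb E[(f-g)h]\le0$ for all $h\in K_\alpha$,
$$\mathbb E[(f-s)1_H]\le\mathbb E[(g-s)1_H]\le\mathbb E(g-s)_+,$$
with equalities for $H=\{g>s\}$. This gives the first identity in (7), and integration gives the second.

Next, let $\alpha=a\alpha_0+b\beta$ with $a,b>0$. Write $H_0=\{f>0\}=\{\alpha_0^TX>t_0\}$, and let $H=\{\beta^TX>t\}$ be optimal for $m_\beta(f)$. If $t_0$ or $t$ is infinite, then clearly $m_\alpha(f)\le m_\beta(f)$. Otherwise, $H'=\{\alpha^TX>at_0+bt\}$ satisfies $H_0\cap H\subset H'\subset H_0\cup H$, whence
$$m_\alpha(f)\le m_\beta(f)-\mathbb E\big[|f|1_{H\triangle H'}\big].\tag{8}$$
In the direction $-\alpha_0$, we have $\operatorname{Var}g=\operatorname{cov}(f,g)\le0$ by Chebyshev's association inequality. So $g$ is constant and an infinite $t$ is optimal, which proves the second claim.

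Finally, $U_\alpha$ is continuous in $\alpha$, and $\psi\mapsto\psi(U_\alpha)$ is an isometry. Approximating $\psi$ by continuous functions shows that $(\alpha,\psi)\mapsto\psi(U_\alpha)$ is continuous in $L_2$. The distance in the third claim is the minimum of $\|\psi(U_{\alpha_0})-\chi(U_\alpha)\|_2$ over $\chi$ in the compact set $\mathcal G$, so it is continuous. $\square$

We also use the following bound. If $X$ has a density $p$ and $\beta^Tv=0$, then
$$\widehat{\mathbb M}(\beta)\ge\frac14\int\min\{p(x),p(x+v)\}\big(\Psi_0(\alpha_0^T(x+v))-\Psi_0(\alpha_0^Tx)\big)^2dx.\tag{9}$$
Indeed, a function of $\beta^Tx$ takes the same value at $x$ and $x+v$. The square in (9) is thus at most twice the sum of its squared errors at these two points.

### 5.2 Proof of Theorem 2.1

Claim 1 implies claim 2 by orthogonal invariance. By Lemma 5.1, claim 2 implies that $\widehat{\mathbb M}$ is a nondecreasing function of $\|\alpha-\alpha_0\|$, which gives claims 3 and 4. Claim 3, applied to two-point sets, gives $\widehat{\mathbb M}(\alpha)\le\widehat{\mathbb M}(\beta)$ when $\alpha$ is strictly nearer to $\alpha_0$ than $\beta$. Claim 2 then follows by continuity.

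It remains to find a reversal when $X$ is not spherically symmetric. In that case two unit linear forms have different distributions. Projecting onto their span, we may assume that $d=2$. We identify $(\cos\theta,\sin\theta)$ with $\theta\in\mathbb R$ and write $S_\theta$ for the corresponding linear form.

The idea is to project a function successively onto the cones $K_\theta$ while $\theta$ goes around the circle, as in the catching-up scheme of Moreau (1977). Without reversals, the directions can be chosen so that the projection errors never increase. We show that this is impossible unless $X$ is spherically symmetric.

A *chain of period $n$* is a sequence $(\theta_k)_{k\in\mathbb Z}$ which is either nondecreasing with $\theta_{k+n}=\theta_k+\pi$, or nonincreasing with $\theta_{k+n}=\theta_k-\pi$. We put $\delta_k=|\theta_{k+1}-\theta_k|$.

**Lemma 5.2.** *Let $\rho:\mathbb R^2\to[0,\infty)$ be continuous, with $\rho(\theta,\theta)=0$ and $\rho(\theta+\pi,\varphi+\pi)=\rho(\theta,\varphi)$. For every $n\ge2$, there is a chain of period $n$ such that*
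$$\rho(\theta_k,\theta_{k+1})\le\rho(\theta_k,\theta_{k-1})\quad\text{for all }k\in\mathbb Z.\tag{10}$$

*Proof.* On the simplex $0=\theta_0\le\dots\le\theta_n=\pi$, let $a_k=\rho(\theta_k,\theta_{k+1})-\rho(\theta_k,\theta_{k-1})$. For $0<k<n$, replace $\theta_k$ by
$$\theta_k+\min\{(a_k)_+,\tfrac12\}(\theta_{k+1}-\theta_k)-\min\{(-a_k)_+,\tfrac12\}(\theta_k-\theta_{k-1}).$$
This is a continuous map of the simplex into itself, so by Brouwer's theorem it has a fixed point. At that point, $a_k>0$ would force $\theta_{k+1}=\theta_k$ and hence $a_k\le0$. Likewise $a_k<0$ is impossible, so $a_k=0$ for $0<k<n$.

Extend the sequence by $\theta_{k+n}=\theta_k+\pi$, so that $a_{k+n}=a_k$. If $a_0\le0$, then (10) holds. Otherwise it holds for the chain $(\theta_{-k})$. $\square$

For $\kappa\ge2$, let $\tau$ denote truncation to $[-\kappa,\kappa]$. Given a chain, define
$$f_0=\tau(S_{\theta_0}),\qquad f_{k+1}=\Pi_{\theta_{k+1}}f_k,\qquad e_k=\|f_{k+1}-f_k\|_2.$$
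By Lemma 5.1, $|f_k|\le\kappa$ for all $k\geq0$.

**Lemma 5.3.** *Assume that $X\in\mathbb R^2$ is not spherically symmetric. There exist $\eta\in(0,1)$ and $\kappa\geq2$ with the following property. If $n=N^4$ and $N$ is large enough, then every chain of period $n$ satisfies, after a shift of its indices, $\operatorname{Var}f_0\ge1/2$ and*
$$e_0\le\frac{\pi-2\eta}n,\qquad\max_{0\le k<2n}e_k>\frac{\pi-\eta}n.\tag{11}$$

*Proof. Step 1: a short first step.* Let $W_\varphi=S_{\varphi+\pi/2}$ and
$$\gamma(\varphi)=1-\inf_\chi\|W_\varphi-\chi(S_\varphi)\|_2,$$
where $\chi$ ranges over the 1-Lipschitz functions. The function $\gamma$ is nonnegative, continuous and $\pi$-periodic. If it vanished identically, we would have $\mathbb E[W_\varphi\chi(S_\varphi)]=0$ for all Lipschitz $\chi$. As in the classical characterization (Eaton, 1986), this would give
$$\partial_\varphi\mathbb Ee^{itS_\varphi}=it\,\mathbb E[W_\varphi e^{itS_\varphi}]=0,$$
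and $X$ would be spherically symmetric. Hence $\int_0^\pi\gamma>0$.

Let $r_k=\operatorname{dist}(S_{\theta_k},K_{\theta_{k+1}})$. From
$$S_\theta=\cos(\varphi-\theta)S_\varphi-\sin(\varphi-\theta)W_\varphi$$
we get $r_k\le\sin(\min\{\delta_k,\pi/2\})$. If $|\varphi-\theta|\le\pi/4$ and $\chi$ is 1-Lipschitz, then $\cos(\varphi-\theta)S_\varphi-\sin(\varphi-\theta)\chi(S_\varphi)$ belongs to $K_\varphi$. Therefore $r_k\le\delta_k(1-\gamma(\theta_{k+1}))$ when $\delta_k\le\pi/4$.

Choose $\delta_*\in(0,\pi/4]$ such that all Riemann sums of $\gamma$ over a period, with mesh at most $\delta_*$, exceed $\frac12\int_0^\pi\gamma$. Whether or not some $\delta_k$ exceeds $\delta_*$, we obtain
$$\sum_{k=0}^{n-1}r_k\le\pi-2\eta,\qquad\text{where }2\eta=\min\Big\{\frac12\int_0^\pi\gamma,\ \delta_*-\sin\delta_*\Big\}.$$
Shift the indices so that $r_0$ is the smallest $r_k$. Truncation is a contraction which preserves each cone, so $e_0\le r_0\le(\pi-2\eta)/n$.

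Since $|S_\theta|\le|X|$, we can fix $\kappa$ such that $\tau(S_\theta)$ has standard deviation at least $1-\eta/(2\pi)$ for all $\theta$. In particular, $\operatorname{Var}f_0\ge1/2$.

*Step 2: the distribution of $f_k$ changes little.* Write $f_k=\psi_k(U_{\theta_k})$ with $\psi_k$ nondecreasing. By Lemma 5.1, $\mathbb Ef_k=\mathbb Ef_0$ and $\mathbb E(f_k-s)_+\le\mathbb E(f_0-s)_+$ for all $s$. Since
$$\int_v^1\psi_k=\min_s\{\mathbb E(f_k-s)_++s(1-v)\},$$
we have $\int_v^1\psi_k\le\int_v^1\psi_0$ for all $v$, with equality at $v=0$. Thus $\int\chi\psi_k\le\int\chi\psi_0$ for every bounded nondecreasing $\chi$. Taking $\chi=\psi_k$ and using Pythagoras' theorem yields
$$\|f_k-\psi_0(U_{\theta_k})\|_2^2=\int(\psi_k-\psi_0)^2\le\|f_0\|_2^2-\|f_k\|_2^2=\sum_{0\le j<k}e_j^2.\tag{12}$$

*Step 3: a full turn cannot be short.* Suppose that $e_k\le(\pi-\eta)/n$ for all $0\le k<2n$. Put $V_j=U_{\theta_{jN^3}}$ and $y_j=\psi_0(V_j)-\psi_0(1/2)$. We have $V_{j+N}=1-V_j$, so $(y_j)$ has period $2N$. By (12) and the triangle inequality, for $0\le j<2N$,
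$$\|y_{j+1}-y_j\|_2\le(N^3+2\sqrt{2n})\frac{\pi-\eta}n\le\frac{\pi-\eta}N\Big(1+\frac3N\Big).$$

For each realization of $X$, there is a $j$ such that $1/2$ lies between $V_j$ and $V_{j+1}$. Then $y_jy_{j+1}\le0$, so that $(y_{j+1}-y_j)^2\ge y_j^2+y_{j+1}^2$. The same holds at $j+N$. Inserting a zero at these two places therefore does not increase the sum of squared increments of the cyclic sequence $(y_i)$.

The discrete Wirtinger inequality of Fan et al. (1955) states that, if $z_0=z_{N+1}=0$, then
$$\sum_{i=0}^N(z_{i+1}-z_i)^2\ge4\sin^2\Big(\frac\pi{2N+2}\Big)\sum_{i=1}^Nz_i^2.$$
Applying it to the two halves of the cyclic sequence, we obtain almost surely
$$\sum_{i=0}^{2N-1}(y_{i+1}-y_i)^2\ge4\sin^2\Big(\frac\pi{2N+2}\Big)\sum_{i=0}^{2N-1}y_i^2.$$
Now take expectations. Since $\mathbb Ey_i^2\ge\operatorname{Var}f_0$, we get
$$(\pi-\eta)\Big(1+\frac3N\Big)\ge2N\sin\Big(\frac\pi{2N+2}\Big)\Big(1-\frac\eta{2\pi}\Big).$$
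The right-hand side tends to $\pi-\eta/2$, so this fails for large $N$. $\square$

We can now finish the proof. Put $D_\psi(\theta,\varphi)=\operatorname{dist}(\psi(U_\theta),K_\varphi)$. Let $(\chi_j)$ be dense in $\mathcal G$, let $\check\chi_j(u)=-\chi_j(1-u)$, and define
$$\rho=\sum_{j\ge1}2^{-j}(D_{\chi_j}+D_{\check\chi_j}).$$
Since $K_{\theta+\pi}=-K_\theta$, this function satisfies the assumptions of Lemma 5.2. Take a chain satisfying (10) and (11).

Suppose that there is no reversal. If $D_\psi(\theta_k,\theta_{k+1})>D_\psi(\theta_k,\theta_{k-1})$ for some $\psi\in\mathcal G$, then the weak inequality holds for every element of $\mathcal G$. By density, the strict one holds for some $\chi_j$. This contradicts (10). By scaling, we conclude that for all $k\ge1$,
$$e_k=\operatorname{dist}(f_k,K_{\theta_{k+1}})\le\operatorname{dist}(f_k,K_{\theta_{k-1}})\le\|f_k-f_{k-1}\|_2=e_{k-1}.\tag{13}$$
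This contradicts (11), so claim 4 implies claim 1.

Finally, assume that $X$ has a density, and suppose only that there is no reversal in which both angles to $\alpha_0$ are at most some $\bar\delta>0$. If $\psi$ is strictly increasing on some interval, then $D_\psi(\theta,\varphi)>0$ for $0<|\varphi-\theta|\le\pi$. Indeed, for $|\varphi-\theta|<\pi$ the distribution of $(S_\varphi,S_\theta)$ charges no graph, and at angle $\pi$ the projection is constant. Hence $\rho$ is positive for such pairs as well.

The possible functions $\psi_0=\tau\circ F_{\theta_0}^{-1}$ form a compact subset of $L_2(0,1)$, and each is strictly increasing on some interval. Let $1\le k<2n$ and suppose that $e_0,\dots,e_{k-1}\le\pi/n$. By (12),
$$D_{\psi_0}(\theta_{k-1},\theta_k)\le(\sqrt{2n}+1)\pi/n.$$
By compactness, $\delta_{k-1}$ is at most a quantity that depends only on $n$ and tends to zero. By (10), the same is true of $\delta_k$. For large $n$ both are at most $\bar\delta$, so (13) holds at $k$. By induction it holds for all $1\le k<2n$, which again contradicts (11). $\square$

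### 5.3 Proof of Theorem 2.3

In this section, $c$ and $C$ denote positive absolute constants. Let $a\le b$ be the angles of $\alpha$ and $\beta$ with $\alpha_0$. We may assume that $b>0$. If $b>\pi/4$, we move $\beta$ towards $\alpha_0$ until $b=\pi/4$, which does not increase $\mu$. Thus either $a\le b\le\pi/4$, or $b=\pi/4$.

Put $\varepsilon=\tan b$ and $T=\alpha_0^TX$. Then $\beta^TX$ is a positive multiple of $T+\varepsilon Z$, where $(T,Z)$ is centered, with identity covariance and a log-concave density $p$. Such a density satisfies
$$p(x)\ge c\ \text{ for }|x|\le1/9,\qquad p(x)\le C_0e^{-c|x|}\ \text{ for all }x,\tag{14}$$
with $C_0$ absolute. The lower bound and the bound $p\le C$ are in Theorem 5.14 of Lovász and Vempala (2007). They imply that the convex set $\{p\ge p(0)/e\}$ contains a fixed disc and has bounded area, hence bounded diameter. Log-concavity along rays then gives the exponential decay.

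Let $q$ and $F$ be the density and distribution function of $T$, which are both log-concave. From (14) and log-concavity,
$$p((1-\lambda)x+\lambda x')\ge c\,p(x)\quad\text{for }|x'|\le1/9,\ \lambda\in[0,1],\tag{15}$$
$$q(t')\le Cq(t)\quad\text{if }t\text{ lies between }t'\text{ and }0.\tag{16}$$

**Lemma 5.4.** *There is an absolute constant $c_1\in(0,1)$ such that, if $t\le0$, $F(t)\ge u>0$ and $\sigma=c_1\sqrt u$, then*
$$\int\min\{p(t,z),\,p(t+\varepsilon\sigma,z-\sigma)\}\,dz\ge c\,q(t).$$

*Proof.* Let $\bar p(t)=\sup_zp(t,z)$ and $L=\log(eC_0/\bar p(t))$. We first show that
$$\sqrt u\,\bar p(t)L\le Cq(t).\tag{17}$$
Choose $t'<t$ with $F(t')=F(t)/2$. By (16), $t-t'\ge cu/q(t)$. Since $q/F$ is nonincreasing, $q(t')\ge q(t)/2$ and $u/q(t)\le1/q(0)\le C$. For all $z$ and $z'$,
$$p\Big(\frac{t+t'}2,\frac{z+z'}2\Big)\ge\sqrt{\frac{p(t,z)}{\bar p(t')}}\;p(t',z').$$
Integrating in $z'$ and using (16) gives $\bar p(t)\le C\bar p(t')$.

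Now apply (15) with $x=(t',z')$, with $x'$ running over $\{0\}\times[-1/9,1/9]$, and with $\lambda=(t-t')/|t'|$. This gives
$$q(t)\ge c\,\bar p(t')\frac{t-t'}{|t|+(t-t')}\ge\frac{c\,\bar p(t)\,u}{(1+|t|)\,q(t)}.$$
By (14), $1+|t|\le CL$. Hence $u\,\bar p(t)^2L^2\le C\bar p(t)L^3q(t)^2$. As $\bar p(t)L^3\le C$, this proves (17).

Next, apply (15) with $x'=(1/9,0)$ and $\lambda=\varepsilon\sigma/(1/9+|t|)$. For $c_1\le1/18$ we have $\lambda\le9\sigma\le1/2$, and
$$p(t+\varepsilon\sigma,z-\sigma)\ge c\,p\Big(t,\frac{z-\sigma}{1-\lambda}\Big).$$
For $0<y<\bar p(t)$, the endpoints of the interval $\Lambda_y=\{z:p(t,z)>y\}$ are at most $C\log(eC_0/y)$ in absolute value. Its intersection with $\sigma+(1-\lambda)\Lambda_y$ therefore has length at least $|\Lambda_y|-C\sigma\log(eC_0/y)$. Integrating in $y$,
$$\int\min\Big\{p(t,z),\,p\Big(t,\frac{z-\sigma}{1-\lambda}\Big)\Big\}dz\ge q(t)-C\sigma\bar p(t)L.$$
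By (17), this is at least $q(t)/2$ if $c_1$ is small enough. $\square$

By (14), there is an absolute constant $u_*>0$ such that the interval $I=\{t:u\le F(t)\le1-u\}$ contains $0$ whenever $0<u\le u_*$. Fix such a $u$. Let $\Gamma_h(t)=\operatorname{sign}(t)(|t|-h)_+$, and define the nondecreasing function
$$\omega(h)=\big\|(\Psi_0(T)-\Psi_0(\Gamma_hT))1_{T\in I}\big\|_2.$$
We use (9) for $(T,Z)$ with $v=\pm(\varepsilon\sigma,-\sigma)$, and Lemma 5.4 for $(T,Z)$ and $(-T,-Z)$. This gives $\omega(\varepsilon\sigma)^2\le C\mu$.

By (16), the image of $q1_I$ under any $\Gamma_{h'}$ has, away from $0$, a density at most $Cq1_I$. Since $\Gamma_{(j+1)h}=\Gamma_h\circ\Gamma_{jh}$ and $\Gamma_h(0)=0$, the triangle inequality gives $\omega(kh)\le Ck\,\omega(h)$ for all integers $k\ge1$. Hence
$$\omega(2\varepsilon R)^2\le CR^2\mu/u.$$

If $a\le b$, then $\alpha^TX$ is a positive multiple of $T+\varepsilon'W$, where $0\le\varepsilon'\le\varepsilon$ and $W$ is a unit linear form. On $\{|W|\le R\}$, the point $\Gamma_{\varepsilon R}(T+\varepsilon'W)$ lies between $T$ and $\Gamma_{2\varepsilon R}T$. The monotone predictor $\Psi_0(\Gamma_{\varepsilon R}(T+\varepsilon'W))$ thus shows that
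$$\widehat{\mathbb M}(\alpha)\le CR^2\mu/u+2u+\mathbb P(|W|>R).$$
If $b=\pi/4$, the constant predictor $\Psi_0(0)$ gives the same bound with $W=T$, because $\Gamma_{2R}T=0$ on $\{|T|\le R\}$.

Taking $u=R\sqrt\mu$ proves (5) when $0<R\sqrt\mu\le u_*$. If $R\sqrt\mu>u_*$ the bound is trivial, and if $\mu=0$ we let $u\to0$. By (14), the last term in (5) is at most $Ce^{-cR}$, so the final claim follows with $R=C\log(e/\mu)$. $\square$

### 5.4 Proof of Theorem 3.1

The tetrahedron is invariant under sign changes of $y$ and of $z$, and under $(t,y,z)\mapsto(-t,-z,-y)$. This gives all the equalities.

Put $w=1+t$. The pair $(w,z)$ has density $3w/8$ on $\{w\ge0,\ |z|\le2-w\}$, so $w$ has density at most $3w/2$. The difference $|\Psi_1(t+\delta y)-\Psi_1(t)|$ is at most $|y|\le w$, and it vanishes if $w\ge2\delta$. Therefore
$$\widehat{\mathbb M}_1(\alpha)\le\int_0^{2\delta}\frac32w^3\,dw=6\delta^4.$$

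For the lower bound, apply (9) to the pair $(w,z)$ with $v=(\delta/2,-1/2)$. For $w\in[0,\delta/2]$ and $|z|\le1$, both points lie in the support and the values of $\Psi_1$ differ by $1/2$. Hence
$$\widehat{\mathbb M}_1(\beta)\ge\frac1{16}\int_0^{\delta/2}\int_{-1}^1\frac{3w}8\,dz\,dw=\frac{3\delta^2}{512}\ge\frac{\delta^2}{200}.\qquad\square$$

## A Least squares versus maximum likelihood

### A.1 Proof of Theorem 2.2

Let $\Phi(s)=s\ell(s)-B\circ\ell(s)$, so that $\Phi'=\ell$. Let $f$ and $g$ be as in Lemma 5.1. For every admissible $h\in K_\alpha$ we have $\ell(h)\in K_\alpha$. By convexity of $B$,
$$\mathbb E[B\circ\ell(h)-f\ell(h)]\ge\mathbb E[B\circ\ell(h)-g\ell(h)]\ge-\mathbb E\Phi(g),$$
with equalities for $h=g$. Together with (7), this gives
$$\widehat{\mathbb N}(\alpha)=-\mathbb E\Phi(g)=-\mathbb E\Phi(f)+\int_J\ell'(s)\,m_\alpha(f-s)\,ds.\tag{18}$$

If $X$ is spherically symmetric, each $m_\alpha(f-s)$ is a nondecreasing function of $\|\alpha-\alpha_0\|$. Hence, for all $\alpha_0,\alpha,\beta$ and all bounded $f\in K_{\alpha_0}$,
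$$s\mapsto m_\alpha(f-s)-m_\beta(f-s)\ \text{ does not take both signs.}\tag{19}$$
By (7) and (18), the differences $\widehat{\mathbb M}(\alpha)-\widehat{\mathbb M}(\beta)$ and $\widehat{\mathbb N}(\alpha)-\widehat{\mathbb N}(\beta)$ are then both positive, both negative or both zero. This proves the first claim.

For the second claim, note that (A2) passes to marginals. As in Section 5.2, we may assume that $d=2$ and that $X$ is not spherically symmetric. We take $\eta$ and $\kappa$ from Lemma 5.3. Constants may now depend on the distribution of $X$. For a given $\theta$, let $h_u=\operatorname{sign}(U_\theta-u)$ and
$$\rho(\theta,\varphi)=m_\varphi(h_{1/4})+m_\varphi(h_{3/4}).$$
The next three lemmas are proved in Section A.2.

**Lemma A.1.** *There exist positive $c,C,\bar\delta$ such that, for all $\theta$ and all $f\in K_\theta$:*

1. *$|m_\varphi(f)-m_{\varphi'}(f)|\le C|\varphi-\varphi'|$ if $|f|\le1$;*
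2. *$\mathbb P(|U_\varphi-U_\theta|>1/20)\le C|\varphi-\theta|^4$;*
3. *$m_{\varphi'}(h_u)-m_\varphi(h_u)\ge c|\varphi'-\varphi|$ if $u\in\{1/4,3/4\}$, $\varphi$ lies between $\theta$ and $\varphi'$, and $|\varphi'-\theta|\le\bar\delta$;*
4. *$\operatorname{dist}(f,K_\varphi)\ge c|\varphi-\theta|$ if $|f|\le\kappa$, $\operatorname{Var}f\ge1/4$ and $|\varphi-\theta|\le\pi$.*

**Lemma A.2.** *If the conclusion of the second claim of Theorem 2.2 fails, then (19) always holds.*

**Lemma A.3.** *Assume that (19) always holds. Let $\varphi_+$ and $\varphi_-$ be within $\delta$ of $\theta$, with $\rho(\theta,\varphi_+)\le\rho(\theta,\varphi_-)$. If $\delta$ is below some positive constant, then for all $f\in K_\theta$ with $|f|\le1$,*
$$m_{\varphi_+}(f)\le m_{\varphi_-}(f)+C\delta^4.$$

Suppose that the conclusion of the second claim fails. The function $\rho$ satisfies the assumptions of Lemma 5.2, so for large $n=N^4$ there is a chain satisfying (10) and (11). By Lemmas 5.1 and A.1, $\rho(\theta,\varphi)$ lies between two positive multiples of $|\varphi-\theta|$ when $|\varphi-\theta|\le\pi$. Thus (10) gives $\delta_k\le C\delta_{k-1}$.

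Let $1\le k<2n$, and suppose that $e_j\le\pi/n$ for all $0\le j<k$. For large $n$,
$$\operatorname{Var}f_{k-1}\ge\operatorname{Var}f_0-2\pi^2/n\ge1/4.$$
The last claim of Lemma A.1 gives $\delta_{k-1}\le C/n$, and hence $\delta_k\le C/n$. Apply Lemma A.3 to $(f_k-s)/(2\kappa)$, and integrate over $|s|\le\kappa$ using (7). We obtain
$$e_k^2\le\operatorname{dist}(f_k,K_{\theta_{k-1}})^2+Cn^{-4}\le e_{k-1}^2+Cn^{-4},$$
with $C$ independent of $k$ and $n$. By induction, for large $n$ and all $0\le k<2n$,
$$e_k^2\le\frac{(\pi-2\eta)^2}{n^2}+\frac{2C}{n^3}\le\frac{(\pi-\eta)^2}{n^2}.$$
This contradicts (11). $\square$

### A.2 Proof of the lemmas

**Proof of Lemma A.1.** Let $p$ be the density of $X$, so that $p(x)\le C(1+|x|)^{-6}$. On each circle centered at the origin, the set $\{S_\varphi>t\}\triangle\{S_{\varphi'}>t\}$ has angular measure at most $2|\varphi-\varphi'|$. Its probability is therefore at most $C|\varphi-\varphi'|$, which proves the first claim.

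Since the linear forms have uniformly bounded densities, we also obtain $|U_\varphi-U_\theta|\le C|\varphi-\theta|(1+|X|)$. The second claim follows from $\mathbb P(1+|X|>x)\le Cx^{-4}$.

Fix $a\in(0,1/2)$. The lines $\{S_\theta=t\}$ with $a\le F_\theta(t)\le1-a$ form a compact family, and each meets the interior of the convex support. Hence there is an $r>0$ such that each of them passes through the center of a disc of radius $r$ on which $p\ge c$.

If such a line is rotated about any of its points by an angle $\zeta\le\pi$, the region swept out contains a sector of angle $\zeta$ of this disc. Its probability is thus at least $c\zeta$. Now, an optimal event $\{U_{\varphi'}>v\}$ for $m_{\varphi'}(h_u)$ satisfies $|v-u|\le m_{\varphi'}(h_u)\le C\bar\delta\le1/8$ if $\bar\delta$ is small. The third claim follows from (8) with $a=1/8$, the case $\varphi=\theta$ being obtained by continuity.

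For the last claim, we may assume by Lemma 5.1 that $|\varphi-\theta|\le\pi/2$. Take $a=1/(64\kappa^2)$, and let $t_0$ and $t_1$ be the quantiles of $S_\theta$ of orders $a$ and $1-a$. Then $c\le t_1-t_0\le C$, and we may assume that $r\le t_1-t_0$. Write $f=\Psi(S_\theta)$. We have $\Psi(t_1)-\Psi(t_0)\ge1/4$, for otherwise $\operatorname{Var}f\le1/16+8a\kappa^2<1/4$.

Let $v$ have length $r$ and be orthogonal to the direction $\varphi$, and put $h=(r/2)|\sin(\varphi-\theta)|$. We use (9) for the pairs $x\pm v/2$, where $x$ lies on the line $\{S_\theta=t\}$ within $r/2$ of the center of its disc. With the Cauchy–Schwarz inequality, this gives
$$\operatorname{dist}(f,K_\varphi)\ge c\int_{t_0}^{t_1}\big(\Psi(t+h)-\Psi(t-h)\big)dt\ge ch\big(\Psi(t_1)-\Psi(t_0)\big)\ge ch/4.\qquad\square$$

**Proof of Lemma A.2.** Suppose that (19) fails for some $f,\alpha,\beta$, with $\widehat{\mathbb M}(\alpha)\le\widehat{\mathbb M}(\beta)$, say. There is an $s$ such that $m_\alpha(f-s)>m_\beta(f-s)$. Move $\alpha$ towards $-\alpha_0$ until $\widehat{\mathbb M}(\alpha)=\widehat{\mathbb M}(\beta)$. By Lemma 5.1 this is possible, and the strict inequality at $s$ persists.

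By (7), the bounded variables $g=\Pi_\alpha f$ and $g'=\Pi_\beta f$ now have equal means and variances, but different distributions. In particular, neither is constant and neither equals $f$, so $\alpha,\beta\notin\{\pm\alpha_0\}$.

Let $k$ be the first order at which their moments differ. Since $\Phi$ is not a polynomial, $\Phi^{(k)}(a)\ne0$ for some $a\in J$. As $b\downarrow0$,
$$\mathbb E\Phi(a+bg)-\mathbb E\Phi(a+bg')=\frac{b^k}{k!}\Phi^{(k)}(a)\big(\mathbb Eg^k-\mathbb E(g')^k\big)+o(b^k).$$
Replace $f$ by $a+bf$ with $b>0$ small. The values of $\widehat{\mathbb M}$ at $\alpha$ and $\beta$ remain equal, whereas by (18) those of $\widehat{\mathbb N}$ differ. Exchanging the names if necessary, $\widehat{\mathbb N}(\alpha)>\widehat{\mathbb N}(\beta)$.

Now move $\alpha$ slightly towards $\alpha_0$. The last inequality persists by (18) and Lemma A.1. For all $s$ in some open interval, both $\{g>s\}$ and $\{f>s\}$ have probability in $(0,1)$. For such $s$, the set $H\triangle H'$ in (8), applied to $f-s$, has positive probability by the previous proof. So $m_\alpha(f-s)$ decreases strictly whenever, in addition, $s$ is not an atom of $f$. By (7) we obtain $\widehat{\mathbb M}(\alpha)<\widehat{\mathbb M}(\beta)$, which is the conclusion of the second claim of Theorem 2.2. $\square$

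**Proof of Lemma A.3.** By Lemma A.1, there is a $\xi=C\delta^4$ such that, whenever $|\varphi-\theta|\le2\delta$, the event $E=\{|U_\varphi-U_\theta|\le1/20\}$ has probability at least $1-\xi$. We consider only such $\varphi$. Write $m_\varphi(\psi)$ for $m_\varphi(\psi(U_\theta))$, and put $\Delta_\varphi=m_{\varphi_+}-m_\varphi$. We say that a nondecreasing $\psi$ *crosses at* $u_0\in[0,1]$ if $\psi\le0$ on $(0,u_0)$ and $\psi\ge0$ on $(u_0,1)$.

*Step 1: localization.* Let $\psi$ and $\tilde\psi$ be bounded by 3 in absolute value, cross at $u_0$, and coincide within $1/10$ of $u_0$. In (6), we may replace $\{f>0\}$ by $\{U_\theta>u_0\}$. Take $H=\{U_\varphi>v\}$, and move $v$ to the nearest point within $1/20$ of $u_0$. On $E$, this can only shrink $H\triangle\{U_\theta>u_0\}$, and on what remains of this set we have $|U_\theta-u_0|\le1/10$. Hence $|m_\varphi(\psi)-m_\varphi(\tilde\psi)|\le3\xi$, and
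$$|\Delta_\varphi(\psi)-\Delta_\varphi(\tilde\psi)|\le6\xi.$$

*Step 2: gluing.* Let $u\in\{1/4,3/4\}$, and let $\psi\in\mathcal G$ cross at a point $u_0$ with $|u_0-u|\ge1/4$. We claim that
$$\Delta_\varphi(h_u)<-6\xi\quad\Longrightarrow\quad\Delta_\varphi(\psi)\le6\xi.\tag{20}$$
Suppose that $u>u_0$, the other case being symmetric. Let $\tilde\psi$ equal $\psi$ on $(0,u_0+1/10]$, equal 1 on $(u_0+1/10,u]$, and equal 3 on $(u,1)$. Step 1 applies to the pairs $(\psi,\tilde\psi)$ and $(h_u,\tilde\psi-2)$. If (20) failed, we would have $\Delta_\varphi(\tilde\psi)>0>\Delta_\varphi(\tilde\psi-2)$, contrary to (19).

*Step 3: conclusion.* By assumption, $\Delta_{\varphi_-}(h_u)\le0$ for some $u\in\{1/4,3/4\}$. Let $c$ be as in Lemma A.1. Obtain $\varphi'$ and $\varphi''$ by moving $\varphi_-$ away from $\theta$ by $13\xi/c$ and $26\xi/c$ respectively. For small $\delta$, both stay within $2\delta\le\bar\delta$ of $\theta$.

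By the third claim of Lemma A.1, $\Delta_{\varphi'}(h_u)\le-13\xi$, so (20) gives $\Delta_{\varphi'}(h_{1-u})\le6\xi$. By the same claim, $\Delta_{\varphi''}(h_{1/4})$ and $\Delta_{\varphi''}(h_{3/4})$ are then both at most $-7\xi$.

Every $u_0\in[0,1]$ is at distance at least $1/4$ from $1/4$ or from $3/4$. Hence (20) gives $\Delta_{\varphi''}(\psi)\le6\xi$ for all $\psi\in\mathcal G$. By the first claim of Lemma A.1, $\Delta_{\varphi_-}(\psi)\le C\xi$, as required. $\square$
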